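# Minimax simulation error of black-box corrected scores in regression models with independent error-prone covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Monte Carlo corrected score evaluates a criterion function at $M$ complex pseudo-observations per subject. In semiparametric regression this adds a term of order $1/M$ to the asymptotic variance. We study how much of that term can be removed, in the worst case over criteria, by a method that knows the criterion only through the same number of evaluations. The method may be adaptive, nonlinear and biased. We assume that the $p$ error-prone covariates are independent, identically distributed and sub-Gaussian, that their errors are independent standard normal, and that $M\to\infty$.

If $\log M=o(\sqrt p\log p)$, the usual correction is asymptotically minimax, including its constant. This holds even when evaluations are shared among a number of subjects that is polynomial in $p$. For normal covariates the condition is also necessary. For normal covariates and subjects corrected separately, the best possible improvement is a factor $\{1+o(1)\}\exp[\Theta\{t^2/(p+t)\}]$, uniformly in $p$, where $t$ is the largest integer with $\binom{p+t}{t}\le M$. We construct an unbiased correction that attains this order in the exponent. For fixed $p$ it replaces $1/M$ by $\exp\{-\Theta(M^{1/p})\}$.

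**AMS 2000 subject classifications:** Primary 62G08; secondary 62C20, 65C05.

**Keywords and phrases:** Corrected score, measurement error, minimax lower bound, Monte Carlo, query complexity, semiparametric regression.

## 1. Introduction

Corrected scores give consistent estimators in regression with mismeasured covariates without a model for the unobserved covariates. They were introduced by Stefanski ([14]) and Nakamura ([10]). Because the correction is often hard to compute, Novick and Stefanski ([12]), building on Stefanski and Cook ([15]), proposed to simulate it. One adds imaginary normal noise to the observed covariate and averages the real part of the score over $M$ draws. The device has recently been carried to causal inference ([13]) and to non-normal errors ([22]).

Maity and Apanasovich ([8]) developed this method for general semiparametric regression. They emphasized multivariate error-prone covariates, for which the integral equations of Ma and Carroll ([7]) become impractical. Their method requires only that the criterion can be evaluated. Its price, recorded in their Remark 2.1, is an additional variance $\mathcal F_3=O(M^{-1})$.

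One may expect to do much better. The criterion is an entire function, and independent sampling usually integrates such functions poorly. One could use weights, choose each point after seeing earlier values, move the points elsewhere in complex space, or let one evaluation serve several subjects.

The closest lower bound known to us is that of Wimmer, Wu and Zhang ([21]) for trace estimation, which corresponds to quadratic criteria evaluated at real points. They found the best linear nonadaptive unbiased estimator, and bounded adaptive estimators up to a constant factor. Quadratic criteria can be corrected exactly with $O(p)$ evaluations, so they give no information on larger budgets. The bounds of Bakhvalov ([2]) and Mathé ([9]) for randomized integration rely on functions with disjoint supports, which are unavailable here. Vybíral ([19]) and Hinrichs et al. ([6]) obtained bounds for analytic integrands, but for deterministic quadrature with real nodes.

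In this paper we allow all of the improvements just listed. For $p$ independent, identically distributed sub-Gaussian covariates, we show that none of them asymptotically reduces the worst-case error when $\log M=o(\sqrt p\log p)$ and the sample size is polynomial in $p$. For normal covariates we show that this range is exact, by constructing an unbiased correction that improves on the usual one for every criterion once the range is left.

Our arguments use several known ideas. The reduction to a Gaussian prior is standard in information-based complexity ([17]). Comparing the trace, rank and norm of a matrix is the idea behind [20] and [19]. The construction combines the random interpolation of Ermakov and Zolotukhin ([4]) with a shift of the integration contour, a variance reduction method familiar in lattice field theory ([1]).

The paper is organized as follows. Section 2 formulates the problem, describes the new correction and states the two main bounds. Section 3 specializes them to growing and to fixed dimension. Section 4 discusses their scope. The proofs are in the appendices.

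## 2. Methodology

We first recall the setting of [8]. One observes $(Y,W,Z)$, where $W=X+U\in\mathbb R^p$, and estimates a parameter $\mathcal B$ and a function $\theta(\cdot)$ from a criterion $\mathcal L\{Y,X,\mathcal B,\theta(Z)\}$ that is entire in $X$. The estimator of $\mathcal B$ has a sandwich covariance matrix with middle term $\mathcal F_1+\mathcal F_2+\mathcal F_3$. The first two terms belong to the exact corrected score, and the third is due to simulation.

We take $U$ to be $\text{Normal}(0,I_p)$. The coordinates of $X$ are independent copies of a centered sub-Gaussian variable with variance $\tau^2>0$ (condition A1 of Appendix A). For the upper bounds this variable is normal (condition A2). Put $\sigma^2=1+\tau^2$ and $\iota=\sqrt{-1}$. For complex vectors write $z\cdot z'=\sum_jz_jz_j'$ and $|z|^2=z\cdot\bar z$. Throughout, $V$ is $\text{Normal}(0,I_p)$ and independent of the data.

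### 2.1. Black-box corrections

Regard one component of the score as a function $f$ of the error-prone covariate. Let $\mathcal H$ be the set of entire functions on $\mathbb C^p$ that are real on $\mathbb R^p$ and satisfy $\mathrm E|f(W+\iota V)|^2<\infty$. For a sample $\mathbf W=(W_1,\dots,W_n)$ of independent copies of $W$, the exact corrected score is

$$S(f)=n^{-1}\sum_{i=1}^n\widetilde f(W_i),\qquad \widetilde f(w)=\mathrm Ef(w+\iota V).$$

The usual Monte Carlo correction is

$$\widehat S_{\rm MC}=(nM)^{-1}\sum_{i=1}^n\sum_{m=1}^M\mathrm{Re}\,f(W_i+\iota V_{im}).\tag{2.1}$$

A *correction* is any measurable procedure that receives $\mathbf W$ and an independent random seed, evaluates $f$ at no more than $nM$ points of $\mathbb C^p$, and returns a real number $\widehat S$. Each point may depend on all earlier values, and each evaluation reveals both the real and the imaginary part. The procedure may use the distribution of $X$.

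A correction is *unbiased* if $\mathrm E(\widehat S\mid\mathbf W)=S(f)$ for all $f\in\mathcal H$. It is *linear* if $\widehat S=\mathrm{Re}\sum_mc_mf(z_m)$, where the $c_m$ and $z_m$ do not depend on $f$. We measure its error by

$$\mathcal F_3(\widehat S,f)=n\,\mathrm E\{\widehat S-S(f)\}^2.$$

For (2.1) this equals $\mathcal N(f)/M$, where

$$\mathcal N(f)=\mathrm E\,\mathrm{var}\{\mathrm{Re}\,f(W+\iota V)\mid W\}.$$

The minimax error is

$$\mathcal F_3^*=\mathcal F_3^*(n,M,p)=\inf_{\widehat S}\ \sup\{\mathcal F_3(\widehat S,f):f\in\mathcal H,\ \mathcal N(f)\le1\}.$$

Thus $M\mathcal F_3^*\le1$, and $M\mathcal F_3^*$ is the fraction of the worst-case error of (2.1) that cannot be removed. The case $n=1$ describes methods that correct each subject separately, as in [8].

Every $f$ arises from a regression model. Take $Y_1=\mathcal B+f(X)+\epsilon_1$ and $Y_2=\theta(Z)+\epsilon_2$, with the least squares criterion. The exact corrected estimator of $\mathcal B$ is $\bar Y_1-S(f)$, and the term $\mathcal F_3$ of [8] is $\mathcal N(f)/M$.

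### 2.2. A shifted correction

Our correction has two stages and depends on integers $d,L$ and a small number $\alpha>0$.

1. Let $\varphi_1,\dots,\varphi_D$, with $D=\binom{p+d}{d}$, be an orthonormal basis of the real polynomials of degree at most $d$ under $\mu=\text{Normal}(0,\tau^2I_p)$. Draw $x_1,\dots,x_D$ from the density $[\det\{\varphi_a(x_j)\}]^2/D!$ relative to $\mu^{\otimes D}$. Interpolate $f$ at these points by a polynomial of degree at most $d$. Let $\widehat P$ be the average of $L$ independent interpolants.

2. Define $\delta$ and $b>0$ by
$$\sigma^2-\delta=\frac{(1-\alpha)^2\sigma^2}{1-2\sigma^2\alpha^2},\qquad b^2=\frac{1-\delta}{1-2\delta}.$$
For a function $g$, put $\mathcal T_\alpha g(W,V)=\mathrm{Re}\{\omega g(z)\}$, where
$$z=(1-\alpha)W+\iota bV,\qquad \omega=b^p\exp[\{(z-W)\cdot(z-W)+|V|^2\}/2].\tag{2.2}$$
With $K=M-\lceil DL/n\rceil$, return
$$\widehat S=S(\widehat P)+(nK)^{-1}\sum_{i=1}^n\sum_{m=1}^K\mathcal T_\alpha(f-\widehat P)(W_i,V_{im}).\tag{2.3}$$

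The term $S(\widehat P)$ needs no further evaluations of $f$. Hence (2.3) is a linear correction with at most $nM$ evaluations.

### 2.3. Asymptotic properties

Let $t$ be the largest integer such that

$$\binom{p+t}{t}\le nM.\tag{2.4}$$

It is the largest degree at which the budget suffices to interpolate a general polynomial. Below, constants are positive and depend only on the distribution of one coordinate of $X$, unless stated otherwise. Terms $o(1)$ tend to zero as $M\to\infty$, uniformly over the permitted values of $n$ and $p$.

**Theorem 2.1.** *Assume A1. There are constants $c_0$ and $C$ such that, if $n=1$ or $t\le c_0\log M$, then*

$$M\mathcal F_3^*\ge\{1-o(1)\}\exp\Big(-\frac{Ct^2}{p+t}\Big).$$

*The bound remains true if $f$ is restricted to polynomials.*

**Theorem 2.2.** *Assume A1 and A2. There is a constant $c$ and, for each $(n,M,p)$, a linear unbiased correction $\widehat S$ such that*

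$$M\mathcal F_3(\widehat S,f)\le\{1+o(1)\}\exp\Big(-\frac{ct^2}{p+t}\Big)\mathcal N(f)\qquad\text{for all }f\in\mathcal H,$$

*where the $o(1)$ term does not depend on $f$. There is also a constant $C_1$ such that $\mathcal F_3^*\le M^{-2}$ whenever $t\ge C_1\log M$ and $M$ is large.*

The proofs are in Appendices B and C.

**Remark 2.1.** For normal covariates and $n=1$, the two bounds match for every $p$, up to the constant in the exponent. For general $n$, the last assertion of Theorem 2.2 shows that the condition $t\le c_0\log M$ has the right order. That assertion uses a biased correction.

**Remark 2.2.** The exponent has a simple source. In second moment, the shift (2.2) acts as if the measurement error variance were $1-\delta$, at the price of a factor $\exp(C\alpha^2p)$. A component of degree $k$ gains a factor $\exp(-c\alpha k)$. Stage 1 removes the degrees up to $d\asymp t$, and the best choice is then $\alpha\asymp t/(p+t)$.

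**Remark 2.3.** The constant one in Theorem 2.1 comes from a count of ranks. An evaluation of a homogeneous polynomial of even degree corresponds to a real matrix of rank at most two. An accurate correction must nearly reproduce a certain signed trace of the sum of these matrices. A matrix with small rank and large signed trace has a large norm, and this norm is the simulation error.

## 3. Special cases

### 3.1. Many error-prone covariates

The following result expresses the bounds directly in terms of $M$ and $p$.

**Theorem 3.1.** *Assume A1 and A2, and let $M,p\to\infty$ with $\log n=O(\log p)$. Then*

1. *$M\mathcal F_3^*\to1$ if and only if $\log M=o(\sqrt p\log p)$;*
2. *$M\mathcal F_3^*\to0$ if and only if $\log M/(\sqrt p\log p)\to\infty$;*
3. *$\mathcal F_3^*=M^{-1+o(1)}$ if and only if $\log M=o(p)$.*

*The "if" assertions in parts 1 and 3, and the "only if" assertion in part 2, require only A1.*

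See Appendix D for the proof.

**Remark 3.1.** No budget that is polynomial in $p$ asymptotically saves a fixed percentage of the worst-case error. Changing the exponent of $M^{-1}$ requires a budget exponential in $p$. Both conclusions apply to bounded covariates, as assumed in [8], provided A1 holds.

### 3.2. A fixed number of error-prone covariates

Let $n=1$ and let $p$ be fixed. Then $t\sim(p!\,M)^{1/p}$. Under A1 and A2, Theorems 2.1 and 2.2 give, for large $M$,

$$\exp(-CM^{1/p})\le\mathcal F_3^*\le\exp(-cM^{1/p}),\tag{3.1}$$

with constants that may depend on $p$.

**Remark 3.2.** The normal distribution can serve as a working model. Suppose that $X$ has an arbitrary distribution with compact support and that $U$ is independent of $(Y,X,Z)$. Let the score component $f_{Y,Z}$ vary with the subject. Fix any $\tau>0$, define $\mathcal H$ and $\mathcal N$ under the normal working model, and suppose that $f_{Y,Z}\in\mathcal H$.

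Since $\sigma>1$, the density of $W$ given $(Y,Z)$ is at most a constant times the $\text{Normal}(0,\sigma^2I_p)$ density. Apply the correction of Theorem 2.2 separately to each subject. It remains conditionally unbiased, and its simulation variance is at most

$$C\exp(-cM^{1/p})\,\mathrm E\,\mathcal N(f_{Y,Z}),$$

where $C$ now also depends on the support of $X$.

## 4. Discussion

We have examined how far the simulation error of a corrected score can be reduced by a better use of the same evaluations. With a fixed number of normal covariates, the rate $1/M$ is far from optimal. With many independent covariates, the method of [12] and [8] is asymptotically minimax over a superpolynomial range of budgets.

The lower bound is a worst-case statement about methods that only evaluate the criterion. It does not prevent the use of known structure, such as the closed form available in Poisson regression. We count evaluations and ignore other computation, including the cost of drawing the interpolation points.

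We have not identified the best constant in the exponent. We have also not treated correlated covariates, or proved a matching upper bound in growing dimension for non-normal covariates.

## Appendix A: Conditions and assumptions

**A1.** The coordinates of $X$ are independent copies of a fixed sub-Gaussian variable with mean zero and variance $\tau^2>0$. The error $U$ is $\text{Normal}(0,I_p)$ and independent of $X$.

**A2.** The coordinates of $X$ are normal.

We use the following published facts. The constants $c$ and $C$ may change from line to line.

**F1** ([18], Chapter 2). Products of two sub-Gaussian variables are sub-exponential. A sum $\Sigma$ of $p$ independent copies of a centered sub-exponential variable satisfies $\mathrm Ee^{x\Sigma}\le e^{Cpx^2}$ for $|x|\le c$. It also satisfies $\mathrm{pr}(|\Sigma|>xp)\le2e^{-cpx^2}$ for $x>0$ in any fixed bounded range. If $\xi$ has independent, identically distributed, centered sub-Gaussian coordinates, then $\|a\cdot\xi\|_{L^m}\le C\sqrt m\,|a|$ for $m\ge1$.

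**F2** ([16]). The monic Hermite polynomial $\mathrm{He}_m(x)=\mathrm E(x+\iota G)^m$, with $G$ standard normal, has real zeros that are symmetric about the origin and satisfy $x^2\le4m$. Mehler's formula gives, for the orthonormal Hermite polynomials $h_\nu$ on $\mathbb C^p$ and $0<\rho<1$,

$$\sum_\nu\rho^{|\nu|}|h_\nu(z)|^2\le(1-\rho^2)^{-p/2}\exp\{\rho|z|^2/(1-\rho)\}.$$

**F3** ([4]; see also [5]). Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the span of $\varphi_1,\dots,\varphi_D$. Each coefficient of one interpolant in Stage 1 is unbiased for the corresponding coefficient of $\Pi f$, and has variance $\|f-\Pi f\|^2_{L^2(\mu)}$.

**F4** ([11]). If $f=\sum_kf_k$ is the Hermite decomposition under a nondegenerate normal law and $q\ge2$, then $\|f\|_{L^q}^2\le\sum_k(q-1)^k\|f_k\|_{L^2}^2$.

**F5** ([3], Section 3). Under A2, polynomials are dense in the space of entire functions with finite norm $\{\mathrm E|f(W+\iota V)|^2\}^{1/2}$. Convergence in this norm implies pointwise convergence.

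Finally, $U+\iota V$ is circularly symmetric, so every polynomial $g$ satisfies

$$\mathrm E\{g(W+\iota V)\mid X\}=g(X).\tag{A.1}$$

## Appendix B: Proof of Theorem 2.1

Write $N=nM$. We first reduce arbitrary corrections to linear ones.

**Lemma B.1.** *Let $f$ be a centered Gaussian element of a finite-dimensional space of real polynomials, independent of $\mathbf W$. Let $\psi\ge0$ be bounded and measurable. Suppose that, for each value $\mathbf w$ of $\mathbf W$ and all fixed $c_m\in\mathbb C$ and $z_m\in\mathbb C^p$,*

$$\mathrm E_f\Big\{\mathrm{Re}\sum_{m=1}^Nc_mf(z_m)-S(f)\Big\}^2\ge\psi(\mathbf w).$$

*Then, for every $B>0$ and a standard normal variable $G$,*

$$\mathcal F_3^*\ge n\,\mathrm E\psi(\mathbf W)\,\big[\mathrm E\min(G^2,B)-B\,\mathrm{pr}\{\mathcal N(f)>1\}\big].$$

*Proof.* Condition on $\mathbf W$ and the seed. Each evaluation reveals two real linear functionals of $f$, chosen as a function of earlier answers. By induction, the posterior of $f$ is the Gaussian law that would result if the realized points had been fixed in advance.

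The posterior variance of $S(f)$ is therefore the smallest mean squared error of a linear predictor based on those points. It is at least $\psi(\mathbf W)$. A normal law gives the most mass to an interval of given length when the interval is centered at its mean. Hence

$$\mathrm E\min[\{\widehat S-S(f)\}^2,B\psi(\mathbf W)]\ge\mathrm E\psi(\mathbf W)\,\mathrm E\min(G^2,B).$$

By independence, the event $\mathcal N(f)>1$ contributes at most $B\,\mathrm E\psi(\mathbf W)\,\mathrm{pr}\{\mathcal N(f)>1\}$ to the left side. Its complement contributes at most $n^{-1}$ times the worst-case error of $\widehat S$. ∎

### B.1. The case $t\le c_0\log M$

*Step 1: choice of degree.* Since $\sigma>1$, we can fix $\gamma>0$ with

$$\gamma<(1+\sigma^2)^{-1}<(1-\gamma)/2.$$

Fix an integer $\kappa\ge24/\gamma$, and put

$$s=t+\lceil\log\log M\rceil,\quad h=\kappa s,\quad\eta=(h/p)^{1/4},\quad\mathcal I=\{l\in\mathbb Z:\gamma h\le l\le(1-\gamma)h/2\}.$$

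The constant $c_0\le1/2$ is chosen last.

By (2.4), $\log N\le p+t+1$. Therefore $\log M\le4p$, and $p\to\infty$. For large $M$ we have $h\le2\kappa c_0\log M\le8\kappa c_0p$. Taking $c_0$ small thus makes $\eta$ smaller than any prescribed constant, and gives

$$h\to\infty,\qquad h3^h=o(M^{1/2}),\qquad h^2/p\le Ct^2/(p+t)+o(1).\tag{B.1}$$

Moreover,

$$N<\binom{p+s}{s}\le(2ep/s)^s=(2e\kappa\eta^{-4})^{h/\kappa}.\tag{B.2}$$

Call a quantity *negligible* if its absolute value is at most $(C\eta^\gamma)^h$, with $C$ independent of $c_0$. By (B.2), $N^3\le C^h\eta^{-\gamma h/2}$. Consequently, for small $c_0$, each negligible quantity below is $o(N^{-3})$.

Let $\mathcal E$ be the event that, for all $i$ and all $j\ne i$,

$$\sigma^2p/2\le|W_i|^2\le2\sigma^2p,\qquad|W_i\cdot W_j|\le\eta\sigma^2p/2.$$

By F1, $\mathrm{pr}(\mathcal E^c)\le4n^2e^{-c\eta^2p}$. By (B.2), $\log n\le\kappa^{-1}p\eta^4\log(2e\kappa\eta^{-4})$, which is at most $c\eta^2p/4$ for small $\eta$. Since $\eta^2p\ge\sqrt p$,

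$$\mathrm{pr}(\mathcal E^c)\le4e^{-c\sqrt p}.\tag{B.3}$$

*Step 2: the prior.* Tensors carry the entrywise bilinear product $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\|\cdot\|$. Let $\Xi_0,\dots,\Xi_h$ be independent arrays of independent standard normal variables, where $\Xi_r$ has order $2h-2r$. Define

$$\phi(z)=p^{-h}\langle\Xi_0,z^{\otimes2h}\rangle+h^{-1}p^{-h}\sum_{r=1}^h(z\cdot z)^r\langle\Xi_r,z^{\otimes(2h-2r)}\rangle.$$

Call the two terms $\phi_0$ and $\phi_1$. The second is small, but it will force an accurate correction to be nearly unbiased.

Let $\zeta=W+\iota V$ and $Q(f)=\mathrm E_\zeta\{\mathrm{Re}f(\zeta)\}^2$. Then $Q\ge\mathcal N$, and $Q^{1/2}$ is a seminorm. The Gaussian process $\mathrm{Re}\,\phi_0$ has covariance

$$\Gamma(z,z')=\tfrac12p^{-2h}\,\mathrm{Re}\{(z\cdot z')^{2h}+(z\cdot\bar z')^{2h}\}.$$

By (A.1),

$$\mathrm EQ(\phi_0)=\tfrac12p^{-2h}(\mathrm E|\zeta|^{4h}+\mathrm E|X|^{4h}).$$

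If $J$ is either $|\zeta|^2$ or $|X|^2$, the inequality $x\le e^{x-1}$ and F1 give

$$\mathrm EJ^{2h}\le(\mathrm EJ)^{2h}\,\mathrm E\exp\{2h(J-\mathrm EJ)/\mathrm EJ\}\le(\mathrm EJ)^{2h}e^{Ch^2/p}.$$

Hence $\mathrm EQ(\phi_0)\le\{1+o(1)\}q$, where

$$q=\tfrac12(1+\sigma^2)^{2h}e^{Ch^2/p}.$$

Let $\zeta'$ be an independent copy of $\zeta$. Its conjugate has the same law. Applying F1 conditionally on $\zeta'$, we obtain

$$\mathrm{var}\,Q(\phi_0)=2\,\mathrm E\Gamma(\zeta,\zeta')^2\le2p^{-4h}\,\mathrm E|\zeta\cdot\zeta'|^{4h}\le(Ch/p)^{2h}\to0.$$

Since $|z\cdot z|\le|z|^2$, we also have $\mathrm EQ(\phi_1)\le h^{-1}p^{-2h}\mathrm E|\zeta|^{4h}\le2q/h$. By the inequalities of Chebyshev and Markov, there is a deterministic $q'=\{1+o(1)\}q$ such that

$$\mathrm{pr}\{\mathcal N(\phi)>q'\}\to0.\tag{B.4}$$

*Step 3: the error of a linear rule.* Fix $\mathbf w\in\mathcal E$ and arbitrary $c_m,z_m$ for $m\le N$. Define the real symmetric tensors

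$$T=\mathrm{Re}\sum_mc_mz_m^{\otimes2h},\qquad H_i=\mathrm E(w_i+\iota V)^{\otimes2h},\qquad H=n^{-1}\sum_iH_i,\qquad\Delta=T-H.$$

Let $\Delta_r$ be the contraction of $\Delta$ over $r$ pairs of indices, with $\Delta_0=\Delta$. The mean squared error of the rule under the prior $\phi$ is

$$R^2=p^{-2h}\Big(\|\Delta\|^2+h^{-2}\sum_{r=1}^h\|\Delta_r\|^2\Big).\tag{B.5}$$

We view tensors of order $2h$ as matrices acting on $(\mathbb R^p)^{\otimes h}$. Each $z_m^{\otimes2h}$ has complex rank one, so $\mathrm{rank}(T)\le2N$.

*Step 4: a signed trace.* Put $u_i=w_i/|w_i|$, so that $|u_i\cdot u_j|\le\eta$ for $i\ne j$. For $A\subseteq\{1,\dots,h\}$, let $P_{iA}$ be the tensor product with factor $I_p-u_iu_i^{\rm T}$ at the positions in $A$ and $u_iu_i^{\rm T}$ elsewhere. For fixed $i$ these are mutually orthogonal projections. Define

$$P_i=\sum_{|A|\in\mathcal I}P_{iA},\qquad\Omega_i=\sum_{|A|\in\mathcal I}(-1)^{|A|}P_{iA},\qquad\Omega=\sum_i\Omega_i.$$

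With $a=u_i\cdot z$ and $a'=u_i\cdot z'$, we have

$$\sum_{|A|=l}(z^{\otimes h})^{\rm T}P_{iA}\,z'^{\otimes h}=\binom hl(aa')^{h-l}(z\cdot z'-aa')^l.\tag{B.6}$$

We establish four properties of $\Omega$.

(a) *The operator norm satisfies $\|\Omega\|_{\rm op}\le1+o(1)$.*

If $|A|,|A'|\in\mathcal I$, at least $\gamma h$ positions lie outside $A\cup A'$. Thus $\|P_iP_j\|_{\rm op}\le4^h\eta^{\gamma h}$ for $i\ne j$, which is negligible. The matrix $\sum_iP_i$ has the same operator norm as the block matrix $(P_iP_j)_{i,j}$. That norm is at most $1+n4^h\eta^{\gamma h}$. Finally, $-\sum_iP_i\preceq\Omega\preceq\sum_iP_i$.

(b) *For all $i,j$, the quantity $p^{-h}\|H_j\Omega_i\|$ is negligible. For $i\ne j$, so is $p^{-h}\mathrm{tr}(H_j\Omega_i)$.*

Take $z=w_j+\iota V$ and an independent copy $z'=w_j+\iota V'$. Since $\Omega_i^2=P_i$, (B.6) gives

$$\|H_j\Omega_i\|^2=\mathrm{tr}(H_jP_iH_j)=\sum_{l\in\mathcal I}\binom hl\mathrm E\{(z\cdot z')^h(aa')^{h-l}(z\cdot z'-aa')^l\}.$$

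Each of the three bases has $L^{2h}$ norm at most $Cp$.

If $j=i$, the third base is $-V_\perp\cdot V_\perp'$, where $\perp$ denotes projection orthogonal to $u_i$. Its norm is at most $C\sqrt{hp}=C\eta^2p$. If $j\ne i$, then $\|a\|_{L^{4h}}\le\eta|w_j|+C\sqrt h\le C\eta\sqrt p$, so the second base has norm at most $C\eta^2p$.

Both $l$ and $h-l$ are at least $\gamma h$. Hölder's inequality therefore gives $\|H_j\Omega_i\|^2\le p^{2h}(C\eta^{2\gamma})^h$. Next, taking $z'=z$ in (B.6),

$$\mathrm{tr}(H_j\Omega_i)=\sum_{l\in\mathcal I}\binom hl\mathrm E\{a^{2h-2l}(a^2-z\cdot z)^l\}.\tag{B.7}$$

For $j\ne i$, the same estimates bound its absolute value by $p^h(C\eta^{2\gamma})^h$.

(c) *Put $\rho_i=(|w_i|^2-8h)/p>0$. Then*

$$p^{-h}\mathrm{tr}(H\Omega)\ge\mathcal A(\mathbf w)-o(1),\qquad\mathcal A(\mathbf w)=n^{-1}\sum_i\sum_{l\in\mathcal I}\binom hl\rho_i^{h-l}(1-1/p)^l.$$

For $j=i$, the expectation in (B.7) equals $\mathrm{He}_{2h-2l}(|w_i|)\,\mathrm E|V_\perp|^{2l}$. Pairing the zeros in F2 shows that the first factor is at least $(|w_i|^2-8h)^{h-l}$. The second is at least $(p-1)^l$ by Jensen's inequality. The terms with $j\ne i$ contribute $o(1)$ by (b).

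(d) *We have $p^{-h}|\mathrm{tr}(\Delta\Omega)|\le h3^h(2n)^{1/2}R$.*

Expanding $(a^2-z\cdot z)^l$ and using linearity gives

$$\mathrm{tr}(\Delta\Omega)=\sum_{l\in\mathcal I}\sum_{r=0}^l(-1)^r\binom hl\binom lr\Big\langle\Delta_r,\sum_iu_i^{\otimes(2h-2r)}\Big\rangle.$$

Here $2h-2r\ge h$, so $\|\sum_iu_i^{\otimes(2h-2r)}\|^2\le n+n^2\eta^h\le2n$. Also $\|\Delta_r\|\le hp^hR$ by (B.5). The products of binomial coefficients sum to at most $3^h$, which proves (d).

*Step 5: conclusion.* The matrix $T\Omega$ has rank at most $2N$. Its trace is bounded by the sum of its singular values, and therefore

$$|\mathrm{tr}(T\Omega)|\le(2N)^{1/2}\|T\Omega\|\le(2N)^{1/2}(\|\Delta\|\,\|\Omega\|_{\rm op}+\|H\Omega\|).$$

By (a), (b) and (B.5), the right side is at most $p^h[\{1+o(1)\}(2N)^{1/2}R+o(1)]$. Since $H=T-\Delta$, properties (c) and (d) yield

$$\mathcal A(\mathbf w)-o(1)\le(2N)^{1/2}R\,\{1+o(1)+h3^hM^{-1/2}\}.$$

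All $o(1)$ terms are uniform in $\mathbf w\in\mathcal E$ and in $c_m,z_m$. By (B.1), Lemma B.1 applies to $f=\phi/\sqrt{q'}$ with

$$\psi(\mathbf w)=\frac{1-o(1)}{2Nq'}\,\{\mathcal A(\mathbf w)-o(1)\}_+^2\,1_{\mathcal E}(\mathbf w).$$

By (B.3) and the Cauchy–Schwarz inequality, $\mathrm E(\rho_i1_{\mathcal E})\ge\sigma^2(1-Ch/p)$. Jensen's inequality then gives

$$\mathrm E(\mathcal A1_{\mathcal E})\ge(1-Ch/p)^h\sum_{l\in\mathcal I}\binom hl\sigma^{2(h-l)}=\{1-o(1)\}(1-Ch/p)^h(1+\sigma^2)^h.$$

The equality is the law of large numbers for a binomial variable with success probability $(1+\sigma^2)^{-1}$. The right side tends to infinity. A second use of Jensen's inequality shows that

$$n\,\mathrm E\psi(\mathbf W)\ge\{1-o(1)\}\frac{n(1+\sigma^2)^{2h}e^{-Ch^2/p}}{2Nq'}\ge\{1-o(1)\}\frac{e^{-C'h^2/p}}{M}.$$

Use (B.4) in Lemma B.1, first for fixed $B$ and then letting $B\to\infty$. Together with (B.1), this proves the theorem in the present case.

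### B.2. The case $n=1$ and $t>c_0\log M$

Here $t\to\infty$. Since $\log M\ge t\log(1+p/t)$, we also have $p\le Ct$. It therefore suffices to show that $\mathcal F_3^*\ge e^{-Ct}$.

The formula $\binom{p+d}{d}=\prod_{j=1}^p(1+d/j)$ shows that

$$\binom{p+2d+1}{2d+1}\ge2\binom{p+d}{d}.\tag{B.8}$$

Put $l=2t+3$. By (B.8), the real polynomials of degree at most $l$ form a space of dimension greater than $2M$.

Give the real polynomials of degree at most $2l$ the Hilbert norm $\|g\|_*^2=\mathrm E|g(W+\iota V)|^2$. Their dimension $D_*$ is at most $2^{p+2l}$. Let $f$ have independent $\text{Normal}\{0,1/(4D_*)\}$ coordinates in an orthonormal basis. Markov's inequality gives $\mathrm{pr}\{\mathcal N(f)>1\}\le1/4$.

Fix $w$ with $|w|^2\le2\sigma^2p$, and fix $c_m,z_m$ for $m\le M$. The conditions $r(z_m-w)=0$ are $2M$ real linear constraints. They are met by a real polynomial $r$ of degree at most $l$, normalized so that $\mathrm E|r(\iota V)|^2=1$. Put

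$$g(z)=r(z-w)\,r(w-z).$$

Then $g(z_m)=0$ for all $m$, and $\widetilde g(w)=1$.

Expand $v\mapsto r(\iota v)$ in Hermite polynomials. The Cauchy–Schwarz inequality and F2 give

$$|g(z)|\le\rho^{-l}(1-\rho^2)^{-p/2}\exp\{\rho|z-w|^2/(1-\rho)\}.$$

For a sufficiently small fixed $\rho$, F1 now yields $\|g\|_*\le e^{C(l+p)}$.

The error functional of the linear rule takes the value $-1$ at $g$. Its variance under the prior is thus at least $(4D_*\|g\|_*^2)^{-1}\ge e^{-Ct}$. The event $|W|^2\le2\sigma^2p$ has probability at least $1/2$, and $\mathrm E\min(G^2,1)>1/2$. Lemma B.1 with $B=1$ completes the proof. ∎

## Appendix C: Proof of Theorem 2.2

Until the last paragraph, $f$ is a real polynomial. Let $f=\sum_kf_k$ be its Hermite decomposition under $\mu$, and put

$$v_k=\tau^{-2k}\,\mathrm Ef_k(X)^2,\qquad\|f\|_{(s)}^2=\sum_ks^kv_k.$$

The generating function $e_\xi(z)=\exp(\xi\cdot z-\tau^2|\xi|^2/2)$, for real $\xi$, satisfies

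$$\mathrm E\{e_\xi(\zeta)\overline{e_{\xi'}(\zeta)}\}=e^{(\tau^2+2\nu)\xi\cdot\xi'}\qquad\text{when }\zeta=X+\sqrt\nu\,(U+\iota V).$$

It also satisfies $\mathrm E\{\widetilde e_\xi(W)\widetilde e_{\xi'}(W)\}=e^{\sigma^2\xi\cdot\xi'}$. Comparing coefficients gives

$$\mathrm E|f\{X+\sqrt\nu(U+\iota V)\}|^2=\|f\|^2_{(\tau^2+2\nu)},\qquad\mathrm E\widetilde f(W)^2=\|f\|^2_{(\sigma^2)}.\tag{C.1}$$

Use $(\mathrm{Re}\,y)^2=(|y|^2+\mathrm{Re}\,y^2)/2$ and apply (A.1) to $f^2$. This gives

$$\mathcal N(f)=\sum_k\Big\{\frac{(1+\sigma^2)^k+\tau^{2k}}2-\sigma^{2k}\Big\}v_k.\tag{C.2}$$

The coefficients are nonnegative by convexity.

**Lemma C.1.** *There are constants $\alpha_0,C_2$ such that, for $0<\alpha\le\alpha_0$, we have $\alpha\le\delta\le1/4$ and every real polynomial $g$ satisfies*

$$\mathrm E(\mathcal T_\alpha g\mid W)=\widetilde g(W),\qquad\mathrm E(\mathcal T_\alpha g)^2\le\tfrac12e^{C_2\alpha^2p}\big\{\|g\|^2_{(1+\sigma^2-2\delta)}+\|g\|^2_{(\sigma^2)}\big\}.$$

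*Proof.* We have $\delta=2\sigma^2\alpha+O(\alpha^2)$ and $b=1+O(\alpha)$. Substituting $y=bV$ gives

$$\mathrm E\{\omega g(z)\mid W\}=(2\pi)^{-p/2}\int_{\mathbb R^p}e^{(z-W)\cdot(z-W)/2}g(z)\,dy,\qquad z=(1-\alpha)W+\iota y.$$

By Cauchy's theorem in each coordinate, the real part of the contour can be moved to $W$. The integral is then $\widetilde g(W)$.

For the second moment, observe that

$$|\omega|^2=b^{2p}\exp\{\alpha^2|W|^2-(b^2-1)|V|^2\}.$$

Its expectation is $m_1^p$, where

$$m_1=b^2\{(2b^2-1)(1-2\sigma^2\alpha^2)\}^{-1/2}=1+O(\alpha^2).$$

Under the law tilted by $|\omega|^2/m_1^p$, the real and imaginary parts of $z$ are independent centered normal vectors. Their coordinate variances are $\sigma^2-\delta$ and $b^2/(2b^2-1)=1-\delta$. By (C.1) with $\nu=1-\delta$,

$$\mathrm E|\omega g(z)|^2=m_1^p\,\|g\|^2_{(1+\sigma^2-2\delta)}.\tag{C.3}$$

It remains to bound $\mathrm E\{\omega^2g(z)^2\}$. In one coordinate, $\omega^2$ times the density of $(W,V)$ is a Gaussian function with precision matrix

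$$\Psi=\begin{pmatrix}\sigma^{-2}-2\alpha^2&2\iota\alpha b\\2\iota\alpha b&2b^2-1\end{pmatrix},$$

whose real part is positive definite. Hence

$$\mathrm E(\omega^2e^{\xi z})=m_2e^{\varsigma\xi^2/2},\qquad\varsigma=(1-\alpha,\iota b)\,\Psi^{-1}(1-\alpha,\iota b)^{\rm T},$$

with $|m_2|\le m_1$. The number $\varsigma$ is real and equals $\tau^2+O(\alpha)$, so it is positive for small $\alpha$. Taking products over coordinates and comparing coefficients gives

$$\mathrm E\{\omega^2g(z)^2\}=m_2^p\,\mathrm E\{\Lambda(X)g(X)^2\},$$

where $\Lambda$ is the density of $\text{Normal}(0,\varsigma I_p)$ relative to $\mu$.

Let $q=1+\sigma^2/\tau^2>2$. In one coordinate, $\mathrm E\Lambda^{q/(q-2)}$ is smooth in $\varsigma$ near $\tau^2$, and has its minimum value one at $\tau^2$. Thus $\|\Lambda\|_{L^{q/(q-2)}}\le e^{C\alpha^2p}$. Hölder's inequality and F4 give

$$\mathrm E\{\Lambda(X)g(X)^2\}\le e^{C\alpha^2p}\|g\|^2_{(\sigma^2)}.$$

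Combining this with (C.3) proves the lemma. ∎

*The interpolation error.* By F3,

$$\mathrm E\|\widehat P-\Pi f\|^2_{(\tau^2)}=(D/L)\|f-\Pi f\|^2_{(\tau^2)}.$$

Let $s\ge\tau^2$. Passing from the index $\tau^2$ to $s$ multiplies the squared norm on the left by at most $(s/\tau^2)^d$, and that on the right by at least the same factor. The two functions involve disjoint Hermite degrees. Therefore

$$\mathrm E\|f-\widehat P\|^2_{(s)}\le(1+D/L)\sum_{k>d}s^kv_k.\tag{C.4}$$

*The error of (2.3).* Given $\mathbf W$ and $\widehat P$, the summands in (2.3) are independent. By Lemma C.1 their average has mean $S(f-\widehat P)$, so (2.3) is unbiased. Since $\widehat P$ is independent of $\mathbf W$, Lemma C.1 and (C.4) give

$$\mathcal F_3(\widehat S,f)\le\frac{1+D/L}{2K}\,e^{C_2\alpha^2p}\sum_{k>d}\{(1+\sigma^2-2\delta)^k+\sigma^{2k}\}v_k.$$

Put $\lambda=\sigma^2/(\sigma^2+1/2)<1$ and $c_1=2/(1+\sigma^2)$. For $k>d$, the expression in braces is at most $(1+\lambda^d)(1+\sigma^2)^ke^{-c_1\alpha d}$. The corresponding coefficient in (C.2) is at least $(1-2\lambda^d)(1+\sigma^2)^k/2$.

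Choose $\alpha=c_2d/(p+d)$, with $c_2=\min\{\alpha_0,c_1/(2C_2)\}$. For large $d$ we obtain

$$M\mathcal F_3(\widehat S,f)\le\frac{M(1+D/L)}K\cdot\frac{1+\lambda^d}{1-2\lambda^d}\cdot\exp\Big(-\frac{c_1c_2}2\frac{d^2}{p+d}\Big)\mathcal N(f).\tag{C.5}$$

*Choice of $d$ and $L$.* Again write $N=nM$. If $t\le\log\log M$, then $p\ge\log M-t-1$ and $t^2/(p+t)=o(1)$. In that case (2.1) satisfies the required bound. Otherwise $t\to\infty$, and we distinguish two cases using a large constant $C_0$.

Suppose that $t>C_0p$. Take $d=\lfloor(t-1)/2\rfloor$ and $L=1$. By (B.8), $D\le N/2$, so $K\ge M/3$ for large $M$. Also $d^2/(p+d)\ge t/18$, and

$$1+D\le N<\binom{p+t+1}{p}\le(3et/p)^p\le e^{\varepsilon t}.$$

Here $\varepsilon$ can be made arbitrarily small by the choice of $C_0$. The first factor in (C.5) is then absorbed by the exponential, which proves the bound.

Suppose that $t\le C_0p$. Take $d=\lfloor\beta t\rfloor$ and $L=\lceil N^{1/2}\rceil$, for a small constant $\beta>0$. Then

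$$\log D\le d\log\{e(1+p/d)\}\le\beta t\{\log(e/\beta)+\log(1+p/t)\}.$$

On the other hand, $\log N\ge t\log(1+p/t)$ and $p/t\ge1/C_0$. Hence $D\le N^{1/3}$ if $\beta$ is small enough. It follows that $D/L\to0$ and $K/M\to1$. The first two factors in (C.5) tend to one, and $d^2/(p+d)\ge ct^2/(p+t)$. This proves the first assertion for polynomials.

*The last assertion.* With the same $d$ and $L$, draw $X_1',\dots,X_n'$ independently from $\mu$ and return

$$\widehat S'=S(\widehat P)+n^{-1}\sum_i(f-\widehat P)(X_i').$$

This uses $DL+n\le N$ evaluations. Put $g=f-\widehat P$. Given $\widehat P$, the error is the average of the independent variables $g(X_i')-\widetilde g(W_i)$, which are centered by (A.1). By (C.1), (C.2) and (C.4),

$$\mathcal F_3(\widehat S',f)\le2(1+D/L)\sum_{k>d}\sigma^{2k}v_k\le C(1+D/L)\lambda^d\mathcal N(f).$$

In both cases above, this is at most $e^{-ct}\mathcal N(f)$ for large $t$, provided $C_0$ was chosen large enough. Taking $C_1=2/c$ gives the assertion.

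*Extension to $\mathcal H$.* By F5, approximate $f\in\mathcal H$ in norm by polynomials. They can be taken real, by replacing $P(z)$ with $\{P(z)+\overline{P(\bar z)}\}/2$. Along this sequence, each of our linear corrections converges pointwise, $S$ converges in $L^2$, and $\mathcal N$ converges. Our bounds, applied to differences, show that the errors form a Cauchy sequence in $L^2$. Both error bounds, and the unbiasedness of (2.3), therefore pass to the limit. ∎

## Appendix D: Proof of Theorem 3.1

For fixed $x>0$, Stirling's formula gives

$$\log\binom{p+\lfloor x\sqrt p\rfloor}{p}\sim\frac x2\sqrt p\log p,\qquad\log\binom{p+\lfloor xp\rfloor}{p}\sim p\{(1+x)\log(1+x)-x\log x\}.$$

Also $\log(nM)=\log M+O(\log p)$. Thus $t/\sqrt p$ tends to zero, stays bounded or tends to infinity exactly when $\log M/(\sqrt p\log p)$ does. Similarly, $t=o(p)$ exactly when $\log M=o(p)$. These equivalences hold along every subsequence.

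Suppose that $\log M=o(p)$. We check that $t=o(\log M)$, so that Theorem 2.1 applies. This is trivial if $t=0$, and otherwise

$$t\log(p/t)\le\log M+O(\log p).$$

If $t\le\sqrt p$, this gives $t\le2\log M/\log p+O(1)$. If $t>\sqrt p$, then $\log p=o(t)$ and $\log(p/t)\to\infty$. In both cases $t=o(\log M)$.

Theorem 2.1 now gives the "if" assertions of parts 1 and 3. It also shows that $M\mathcal F_3^*$ is bounded away from zero along any subsequence on which $\log M=O(\sqrt p\log p)$. This is the "only if" assertion of part 2. None of these steps uses A2.

Under A2, Theorem 2.2 gives $\limsup M\mathcal F_3^*<1$ along any subsequence on which $t/\sqrt p$ is bounded away from zero. It gives $M\mathcal F_3^*\to0$ when $t/\sqrt p\to\infty$. This completes parts 1 and 2.

Finally, suppose that $\log M/p$ is bounded away from zero along a subsequence. Then so is $t/p$. Since $\log M\le p+t+1$, the quantity $t^2/(p+t)$ is at least a positive multiple of $\log M$. Theorem 2.2 gives $\mathcal F_3^*\le M^{-1-\varepsilon}$ eventually along that subsequence, for some $\varepsilon>0$. This completes part 3. ∎

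## References

[1] Alexandru, A., Başar, G., Bedaque, P. F. and Warrington, N. C. (2022). Complex paths around the sign problem. *Reviews of Modern Physics*, 94, 015006.

[2] Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, 31 (2015), 502–516.

[3] Driver, B. K. and Hall, B. C. (1999). Yang–Mills theory and the Segal–Bargmann transform. *Communications in Mathematical Physics*, 201, 249–290.

[4] Ermakov, S. M. and Zolotukhin, V. G. (1960). Polynomial approximations and the Monte-Carlo method. *Theory of Probability and Its Applications*, 5, 428–431.

[5] Gautier, G., Bardenet, R. and Valko, M. (2019). On two ways to use determinantal point processes for Monte Carlo integration. *Advances in Neural Information Processing Systems*, 32.

[6] Hinrichs, A., Krieg, D., Novak, E. and Vybíral, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, 65, 101544.

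[7] Ma, Y. and Carroll, R. J. (2006). Locally efficient estimators for semiparametric models with measurement error. *Journal of the American Statistical Association*, 101, 1465–1474.

[8] Maity, A. and Apanasovich, T. V. (2011). Estimation via corrected scores in general semiparametric regression models with error-prone covariates. *Electronic Journal of Statistics*, 5, 1424–1449.

[9] Mathé, P. (1995). The optimal error of Monte Carlo integration. *Journal of Complexity*, 11, 394–415.

[10] Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, 77, 127–137.

[11] Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12, 211–227.

[12] Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association*, 97, 472–481.

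[13] Richardson, B. D., Blette, B. S., Gilbert, P. B. and Hudgens, M. G. (2024). Addressing confounding and continuous exposure measurement error using corrected score functions. arXiv:2407.09443.

[14] Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

[15] Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the measurement error jackknife. *Journal of the American Statistical Association*, 90, 1247–1256.

[16] Szegő, G. (1975). *Orthogonal Polynomials*, Fourth Edition. Providence: American Mathematical Society.

[17] Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity*. Boston: Academic Press.

[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

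[19] Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 107140.

[20] Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 397–399.

[21] Wimmer, K., Wu, Y. and Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. *Proceedings of ICALP 2014*. arXiv:1405.7112.

[22] Woolsey, N. W. and Huang, X. (2025). Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754.
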